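\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\title{Polynomial Growth without Pivoting from\\ One Random Butterfly Transform per Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindquist, Luszczek, and Dongarra extended Parker's random butterfly transform (RBT) to every matrix size. They proved that a full-depth RBT on each side makes a nonsingular matrix strongly nonsingular with probability~1, and they left open how close to singular the leading submatrices can be. We prove a quantitative form of their theorem for the same transform, with no added layers or permutations. Suppose the random weights are uniform phases, or are real and log-uniform on a range inversely proportional to the depth. Then, with probability $1-\delta$, the growth factor and the condition numbers of all leading principal submatrices are at most $(n\kappa/\delta)^{O(1)}$, where $\kappa$ is the condition number of the original matrix. Hence, the solver loses only $O(\log(n\kappa/\delta))$ bits without pivoting. For real weights with a fixed range, the same theorem gives a quasi-polynomial bound.
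\end{abstract}

\section{Introduction}

Dense linear systems are usually solved by Gaussian elimination with partial pivoting. On a parallel machine, searching for pivots and exchanging rows take a large share of the time. Gaussian elimination with no pivoting (GENP) avoids these costs, but it can lose all accuracy when a leading principal submatrix is nearly singular. The random butterfly transform (RBT) of Parker and L\^e~\cite{Parker,ParkerLe} is meant to make that event unlikely. Given independent RBTs $U$ and $V$, one solves $Ax=b$ by applying GENP to
\[
 \Ah y=U^Tb,\qquad \Ah=U^TAV,
\]
and setting $x=Vy$. Forming $\Ah$ takes $O(n^2\log n)$ operations.

Write $\Ah_k$ for the leading $k\times k$ submatrix of $\Ah$. The main theorem of Lindquist, Luszczek, and Dongarra~\cite[Thm.~3]{LLD} says that, for their semi-Parker RBTs of depth $\lceil\log_2n\rceil+1$, every $\Ah_k$ is nonsingular with probability~1. This is enough in exact arithmetic. However, rounding errors are governed by $\|\Ah_k^{-1}\|$, and those authors state that bounding this quantity for RBTs is an open problem.

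We give such a bound. For the usual kinds of weights, scaled so that the transforms are themselves well conditioned, we show that
\begin{equation}\label{eq:intro}
 \max_{1\le k\le n}\|\Ah_k^{-1}\|\le (n\kappa/\delta)^{C}\,\|A^{-1}\|
\end{equation}
with probability at least $1-\delta$. Here $\kappa=\|A\|\|A^{-1}\|$ and $C$ is an absolute constant. The bound holds for every size $n$ and every nonsingular real or complex $A$. It is a special case of Theorem~\ref{thm:main}, which covers general independent weights.

The proof encodes the dependence of $\det\Ah_k$ on the outermost weights in a $2n\times2n$ matrix. The randomness of those weights keeps the product of its entries around any cycle from being large. The butterflies, in turn, supply short paths of non-negligible entries. If $\Ah_k^{-1}$ were too large, these paths would close into a cycle with too large a product.

\section{Previous Work}

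Parker~\cite{Parker} proved strong nonsingularity for sizes that are powers of two by showing that each leading minor is a nonzero polynomial in the weights. Chen et al.~\cite{Chen} obtained related results for exact linear algebra from the routing properties of butterfly networks, including networks of arbitrary size. Baboulin et al.~\cite{Baboulin} later built fast solvers from truncated RBTs with real weights close to~1. The generalization in~\cite{LLD} removed the size restriction from those solvers and is the closest work to ours. None of these results controls the singular values of $\Ah_k$.

Peca-Medlin and Trogdon~\cite{PT} studied element growth for butterflies made of rotations. They determined the distribution of the growth factor for a class of such matrices, which corresponds to preprocessing the identity, and they tested Wilkinson's matrix numerically. We are not aware of an earlier bound like~\eqref{eq:intro} for a single RBT on each side of a general matrix.

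More is known for dense randomization. Sankar, Spielman, and Teng~\cite{SST} treated additive Gaussian perturbations, and Pan and Zhao~\cite{PZ} treated Gaussian multipliers. Demmel, Grigori, and Rusciano~\cite{DGR} showed that Haar orthogonal multipliers on both sides give an expected logarithmic growth of $O(\log n)$. Recently, Urschel~\cite{Urschel} proved that one Haar multiplier gives growth $O(n^{3/2}\sqrt{\log n}/\delta)$. These bounds are smaller than ours, and the last two do not involve $\kappa$. However, they use on the order of $n^2$ random numbers, and the multipliers require a dense matrix product.

Our proof relies on Gurvits's inequality for mixed discriminants~\cite{Gurvits} and on a lemma of Rudelson and Vershynin from compressed sensing~\cite{RV}. Both are stated where they are used. The idea of bounding cycle products by quantities like principal minors is due to Rump~\cite{Rump}. Our bound on the principal minors themselves is in the spirit of Minami's estimate for random Schr\"odinger operators~\cite{Minami}.

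\section{Regular Random Butterfly Transforms}

Throughout, $n\ge2$, $m=\lceil\log_2n\rceil$, $0<\delta\le1/2$, and indices run from $0$ to $n-1$. Norms are Euclidean or spectral, and $Z[I,J]$ is the submatrix with rows $I$ and columns $J$. The letter $C$ denotes absolute constants that may change from line to line. An \emph{end interval} is a set of consecutive indices that contains $0$ or $n-1$.

For $0\le l<m$, pair $i$ with $i+2^l$ whenever bit $l$ of $i$ is zero and $i+2^l<n$. Let $B_l$ act as $\frac1{\sqrt2}\bigl[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr]$ on each pair and as the identity on the unpaired indices. The semi-Parker RBT of depth $d=m+1$ from~\cite{LLD} is
\begin{equation}\label{eq:rbt}
 U=D_0B_0D_1B_1\cdots D_{m-1}B_{m-1}D_m,
\end{equation}
where the $D_l$ are random diagonal matrices. (The remaining layer in~\cite{LLD} consists of $1\times1$ butterflies and is the identity.) We call the diagonal entries of the $D_l$ \emph{weights}.

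For $\Lambda,\beta\ge1$, we call $U$ \emph{$(\Lambda,\beta)$-regular} if its weights are independent and satisfy two conditions.
\begin{enumerate}
\item There are numbers $\lambda_l\ge0$ with $\sum_l\lambda_l\le\log\Lambda$ such that each weight $r$ of $D_l$ has $e^{-\lambda_l}\le|r|\le e^{\lambda_l}$.
\item For every weight $r$, every $z\in\mathbb C$, and every $t>0$, both $\Pr(|r-z|\le t)$ and $\Pr(|r^{-1}-z|\le t)$ are at most $\beta t$.
\end{enumerate}
Thus, any product of consecutive factors in~\eqref{eq:rbt} has its singular values in $[\Lambda^{-1},\Lambda]$. Because each $B_l$ is symmetric and orthogonal, $U^{-T}$ is the RBT with reciprocal weights, so it is also $(\Lambda,\beta)$-regular.

Weights that are uniform on the unit circle give a $(1,1)$-regular RBT. If $u$ is uniform on $[-1,1]$, the real weights $\exp(u/d)$ give an $(e,d)$-regular RBT. The weights $\exp(u/20)$ used in~\cite{Baboulin,LLD} give an $(e^{d/20},11)$-regular RBT. The two real choices coincide at depth~20.

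We will often cut the transform at a level $0\le h\le m$:
\[
 U=L_hM_h,\qquad L_h=D_0B_0\cdots D_{h-1}B_{h-1},\qquad M_h=D_hB_h\cdots B_{m-1}D_m.
\]
With $K=2^h$, a \emph{block} consists of the indices in an interval $[bK,(b+1)K)$ for an integer $b$, and it is \emph{complete} if it has $K$ elements. A \emph{class} consists of the indices with a given residue modulo~$K$. The factor $L_h$ couples only indices in the same block, and $M_h$ couples only indices in the same class.

Each $B_l$ can change only bit $l$ of an index. So the expansion of $U[i,j]$ has at most one nonzero term. Its path passes through $D_l$ at the index
\[
 \pi_l(i,j)=2^l\lfloor i/2^l\rfloor+(j\bmod 2^l),
\]
and the term is present exactly when all these indices are less than $n$.

\section{Submatrices of a Single Transform}

In this section, $U$ is a $(\Lambda,\beta)$-regular RBT and $T$ is an end interval. We show that every submatrix $U[I,T]$ has nearly full numerical rank. We then show that vectors in the range of $U[:,T]$ have many non-negligible entries when $|T|\le n/2$. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

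\begin{lemma}\label{lem:small}
Let $f$ be a multi-affine polynomial of total degree $D$ in independent variables that satisfy condition~2. Let $c\ne0$ be the coefficient of one of its monomials of degree $D$. Then
\[
 \E|f|^{-1/2}\le(4\beta)^{D/2}|c|^{-1/2}
 \qquad\text{and}\qquad
 \Pr\bigl(|f|\le\epsilon^2(4\beta)^{-D}|c|\bigr)\le\epsilon\quad(\epsilon>0).
\]
\end{lemma}
\begin{proof}
For a single variable $r$ and any $z$, we have $\E|r-z|^{-1/2}\le\int_0^\infty\min(1,\beta t^{-2})\,dt=2\sqrt\beta$. We use induction on $D$, the case $D=0$ being trivial. Choose a variable $r$ of the given monomial and write $f=rf_1+f_0$. The induction hypothesis applies to $f_1$ with degree $D-1$ and the same coefficient. In particular, $f_1\ne0$ almost surely. Averaging $|f|^{-1/2}$ over $r$ alone gives at most $2\sqrt\beta\,|f_1|^{-1/2}$, which proves the first bound. The second follows from Markov's inequality.
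\end{proof}

The next lemma is the familiar routing property of butterflies, with the size of a coefficient recorded.

\begin{lemma}[Cf.\ {\cite[Lemma~2]{LLD}} and \cite{Parker,Chen}]\label{lem:route}
Let $h\le h'\le m$, and take classes modulo $2^h$. Let $T$ be an end interval, or the part of one that lies in a single class. Suppose its $a$ elements are distinct modulo $2^{h'}$, and let $J$ have as many elements as $T$ in each class. Fix the $D_l$ with $l>h'$. Then $\det M_h[J,T]$ is a homogeneous multi-affine polynomial of degree $a(h'-h+1)$ in the weights of $D_h,\dots,D_{h'}$. One of its coefficients has modulus at least $(2^{-(m-h)/2}/\Lambda)^a$.
\end{lemma}
\begin{proof}
First, we find disjoint paths from $J$ to $T$ through levels $h,\dots,m$. The classes can be treated separately. Renumbering a class by $i\mapsto\lfloor i/2^h\rfloor$ reduces this task to $h=0$, with the size of the class in place of $n$. List $J$ as $i_0>i_1>\cdots$. Put $j_v=v$ if $0\in T$, and put $j_v=n-1-v$ otherwise.

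If $\pi_l(i_v,j_v)=\pi_l(i_w,j_w)$, then $i_v$ and $i_w$ lie in the same block of size $2^l$, so $|v-w|<2^l$. Also $v\equiv w\pmod{2^l}$, and hence $v=w$. The index $\pi_l(i_v,j_v)$ could be out of range only if $i_v$ lies in the incomplete block, which has $\nu=n\bmod2^l$ elements. In that case $v<\nu$, so $j_v\bmod2^l$ is $v$ or $\nu-1-v$. Both are less than $\nu$. Thus, the paths exist and are disjoint.

Let $J_l$ be the set of indices that they occupy at level $l$. Let $N=B_{h'}D_{h'+1}\cdots B_{m-1}D_m$, which is the identity if $h'=m$. The Binet--Cauchy formula gives the stated form of the polynomial. It also shows that the monomial $\prod_{l=h}^{h'}\det D_l[J_l,J_l]$ has the coefficient
\[
 \det N[J_{h'},T]\prod_{l=h}^{h'-1}\det B_l[J_l,J_{l+1}].
\]
Each minor of $B_l$ here is a product of at most $a$ numbers of modulus $1$ or $2^{-1/2}$. The matrix $N$ preserves residues modulo $2^{h'}$. So $N[J_{h'},T]$ has exactly one nonzero entry in each row and column, and each has modulus at least $2^{-(m-h')/2}/\Lambda$.
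\end{proof}

Applying Lemma~\ref{lem:small} to all layers at once would cost a factor of $4\beta$ per row in every layer, which is too much. The following deterministic inequality lets us skip the layers in $L_h$.

\begin{lemma}\label{lem:volume}
Let $K=2^h$, and let $I$ be contained in the union of the complete blocks. For $x_0,\dots,x_{K-1}>0$, let $\Delta(x)$ be the diagonal matrix whose $i$th entry is $x_{i\bmod K}$. Then
\[
 \det\bigl(L_h[I,:]\,\Delta(x)\,L_h[I,:]^*\bigr)\ge\Lambda^{-2|I|}\Bigl(\prod_cx_c\Bigr)^{|I|/K}.
\]
\end{lemma}
\begin{proof}
We prove this by induction on $h$, with $\Lambda_h=\exp(\lambda_0+\dots+\lambda_{h-1})$ in place of $\Lambda$. The case $h=0$ is an equality. For $h>0$, both sides factor over the blocks, so we may work in a single complete block.

Let $I_1$ and $I_2$ be the parts of $I$ in the two halves of the block. The rows $I$ of $L_{h-1}D_{h-1}$ form a direct sum $Z_1\oplus Z_2$. By induction and the lower bound on the weights of $D_{h-1}$, every positive diagonal matrix $y$ of size $K/2$ satisfies
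\begin{equation}\label{eq:half}
 \det(Z_byZ_b^*)\ge\Lambda_h^{-2|I_b|}(\det y)^{2|I_b|/K}\qquad(b=1,2).
\end{equation}
Write $\Delta(x)=x'\oplus x''$ on the block. Define the diagonal matrices $u=(x'+x'')/2$, $v=(x'-x'')/2$, and $w=x'x''u^{-1}$. On the block,
\[
 B_{h-1}\Delta(x)B_{h-1}=\begin{bmatrix}u&v\\v&u\end{bmatrix}
 =\begin{bmatrix}u&v\\v&v^2u^{-1}\end{bmatrix}+\begin{bmatrix}0&0\\0&w\end{bmatrix},
\]
and the first summand is positive semidefinite. So the matrix in the lemma has leading block $Z_1uZ_1^*$, and the Schur complement of that block is at least $Z_2wZ_2^*$. Its determinant is therefore at least $\det(Z_1uZ_1^*)\det(Z_2wZ_2^*)$. By symmetry, it is also at least $\det(Z_1wZ_1^*)\det(Z_2uZ_2^*)$. Take the geometric mean of these two bounds, apply~\eqref{eq:half}, and use $\det(uw)=\prod_cx_c$.
\end{proof}

We combine this with Gurvits's inequality~\cite[Ex.~2.3 and Cor.~2.5]{Gurvits}. Let $Q_1,\dots,Q_a$ be Hermitian positive semidefinite $a\times a$ matrices with a positive definite sum. Then the coefficient of $y_1\cdots y_a$ in $\det(\sum_iy_iQ_i)$ is at least
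\begin{equation}\label{eq:gurvits}
 \frac{a!}{a^a}\,\inf_{y>0}\frac{\det(\sum_iy_iQ_i)}{y_1\cdots y_a}.
\end{equation}

\begin{lemma}\label{lem:rank}
With probability at least $1-\delta$, the following holds for all $0<\eta\le1/4$, all nonempty index sets $I$, and all end intervals $T$. If $a_0=\min(|I|,|T|)$, then at least $(1-\eta)a_0$ singular values of $U[I,T]$ are at least
\[
 \frac{\delta^2}{4n^4}\exp\Bigl(-\frac C\eta\Bigl[\log\frac1\eta\,\log(2\beta)+\log\frac{2\Lambda n}{a_0}\Bigr]\Bigr).
\]
\end{lemma}
\begin{proof}
First, suppose that $|I|=|T|=a=tK$, where $K=2^h$ and $t$ is an integer, and that $I$ lies in complete blocks. The determinant in Lemma~\ref{lem:volume} has the form $\det(\sum_cx_cQ_c)$ with each $Q_c$ positive semidefinite. By Binet--Cauchy, its coefficient of $\prod_cx_c^t$ is
\[
 \sigma=\sum_J|\det L_h[I,J]|^2,
\]
where $J$ ranges over the sets with exactly $t$ elements in each class.

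Apply~\eqref{eq:gurvits} to the list in which each $Q_c$ occurs $t$ times. The coefficient in question is $(t!)^K\sigma\le t^a\sigma$. By Lemma~\ref{lem:volume} and the arithmetic--geometric mean inequality, the infimum is at least $\Lambda^{-2a}t^a$. Hence, $\sigma\ge e^{-a}\Lambda^{-2a}$. Since $\binom na\le(en/a)^a$, one of these sets $J$ satisfies
\[
 |\det L_h[I,J]|\ge(e\Lambda)^{-a}(a/n)^{a/2}.
\]

Let $h'=h+\lceil\log_2t\rceil\le m$, and condition on the weights outside $D_h,\dots,D_{h'}$. In the expansion
\[
 \det U[I,T]=\sum_J\det L_h[I,J]\,\det M_h[J,T],
\]
different sets $J$ contribute different monomials, because they use different sets of weights from $D_h$. The interval $T$ has $t$ elements in each class, and $2^{m-h}\le2nt/a$. So, by Lemma~\ref{lem:route}, this homogeneous polynomial of degree $a(1+\lceil\log_2t\rceil)$ has a coefficient of modulus at least $(a/(4\Lambda^2n\sqrt t))^a$. Lemma~\ref{lem:small}, with failure probability $\epsilon=\delta/(2n^2\binom na)$, gives
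\begin{equation}\label{eq:det}
 |\det U[I,T]|\ge\frac{\delta^2}{4n^4}\exp\Bigl(-Ca\Bigl[\log(2t)\log(2\beta)+\log\frac{2\Lambda n}a\Bigr]\Bigr).
\end{equation}
There are at most $2n^2$ choices of $(h,a,T)$, and each has at most $\binom na$ choices of $I$. Thus, all the bounds~\eqref{eq:det} hold together with probability at least $1-\delta$.

Next, let $I$, $T$, and $\eta$ be arbitrary. If $\eta a_0<4$, take $K=1$ and $a=a_0$. Otherwise, let $K$ be the largest power of two not exceeding $\eta a_0/4$. Start from $a_0$ elements of $I$, discard those in the incomplete block, and discard fewer than $K$ more to leave a multiple $a$ of $K$. In both cases, shorten $T$ to an end interval of size $a$. This produces an $a\times a$ submatrix covered by~\eqref{eq:det}, with $a\ge(1-\eta/2)a_0$ and $t\le8/\eta$.

The singular values $\sigma_1\ge\dots\ge\sigma_a$ of this submatrix are at most $\Lambda$. So, for $b=\lfloor\eta a/2\rfloor$, the modulus of its determinant is at most $\Lambda^a\sigma_{a-b}^{\,b+1}$. Because $b+1\ge\max(1,\eta a/2)$, inequality~\eqref{eq:det} gives the claimed bound on $\sigma_{a-b}$. Finally, $a-b\ge(1-\eta)a_0$, and restoring rows and columns cannot decrease singular values.
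\end{proof}

For the last lemma of this section, we use the following result of Rudelson and Vershynin~\cite[Lemma~3.5]{RV}. Let $\|Z\|_{(s)}=\max_{|I|\le s}\|Z[I,I]\|$. Let $\Phi$ be a fixed $K\times n'$ complex matrix, $K\le n'\le n$, with rows $\xi_c$ and with entries of modulus at most $\mu$. For independent uniform signs $\varepsilon_c$ and $1\le s\le n$,
\begin{equation}\label{eq:rv}
 \E\Bigl\|\sum_c\varepsilon_c\,\xi_c^*\xi_c\Bigr\|_{(s)}\le C\mu\sqrt s\,(\log n)^2\,\|\Phi\|.
\end{equation}

\begin{lemma}\label{lem:spread}
Let $\theta=\log(n/\delta)$. With probability at least $1-\delta$, the following holds for every end interval $T$ with $|T|\le n/2$. Every vector $x$ in the range of $U[:,T]$ has at least $n/(2\Lambda\beta\theta)^C$ entries of modulus at least $(\delta/(n\Lambda\beta))^C\|x\|$.
\end{lemma}
\begin{proof}
Let $\Theta=(2\Lambda\beta\theta)^{C_0}$, where $C_0$ is a large absolute constant. If $n\le\Theta$, the largest entry of $x$ suffices. So assume $n>\Theta\ge16$, and let $s=\lfloor n/\Theta\rfloor$.

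Cut the transform at $h=m-3$. Then $K\ge n/8$, and the number $p$ of complete blocks is between $4$ and $8$. Let $F$ be their union, and let $L=L_h[F,F]$. Since $(p-1)K\ge n/2$, it is enough to treat the two end intervals of size $(p-1)K$. Let $T$ be one of them. Write $F_c$ and $T_c$ for the parts of $F$ and $T$ in class $c$. The $p\times(p-1)$ matrices $W_c=M_h[F_c,T_c]$ are independent of each other and of $L$. Condition on $L$, and define a linear map $\Phi\colon\mathbb C^F\to\mathbb C^K$ by
\[
 (\Phi v)_c=\det\bigl[\,W_c\ \big|\ (L^{-1}v)_{F_c}\,\bigr].
\]
If $x=Uz$ with $z$ supported on $T$, then $(L^{-1}x_F)_{F_c}=W_cz_{T_c}$. Hence, $\Phi x_F=0$.

First, we show that $\Phi$ is bounded below on sparse vectors. Its rows are independent. By Hadamard's inequality, $|\det[W_c\mid w]|\le\Lambda^7\|w\|$. Each column of $L^{-1}$ has one nonzero entry per class, of modulus at most $\Lambda/\sqrt K$. Therefore,
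\[
 \|\Phi\|\le\Lambda^8\qquad\text{and}\qquad|\Phi[c,i]|\le\Lambda^8/\sqrt K.
\]
For a fixed $w\ne0$, expand $\det[W_c\mid w]$ along its last column. The cofactors have no monomials in common. By Lemma~\ref{lem:route} with $h'=m$, this determinant is homogeneous of degree at most $28$ and has a coefficient of modulus at least $(2\Lambda)^{-C}\|w\|$. Lemma~\ref{lem:small} and Jensen's inequality, in the form $\E|f|^2\ge(\E|f|^{-1/2})^{-4}$, bound its second moment from below. Summing over the classes gives
\[
 \E\|\Phi v\|^2\ge\alpha\|v\|^2\quad\text{for all }v,\qquad\alpha=(2\Lambda\beta)^{-C},
\]
where this $C$ does not depend on $C_0$.

Let $\zeta=\|\Phi^*\Phi-\E\Phi^*\Phi\|_{(s)}$. Kahane's inequality bounds the $L^r$ norm of a Rademacher sum in any seminorm by $C\sqrt r$ times its $L^1$ norm. Together with symmetrization (see~\cite{LT} for both) and~\eqref{eq:rv}, it gives
\[
 (\E\zeta^r)^{1/r}\le C\sqrt r\,\Lambda^{16}\sqrt{s/K}\,(\log n)^2.
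\]
Take $r=\log(4/\delta)$. By Markov's inequality, $\zeta\le C\Lambda^{16}\theta^{5/2}\Theta^{-1/2}$ with probability at least $1-\delta/4$. This is at most $\alpha/2$ when $C_0$ is large. On that event, $\|\Phi v\|\ge\sqrt{\alpha/2}\,\|v\|$ for every $v$ with at most $s$ nonzero entries.

Now write $x_F=v+v'$, where $v$ keeps the $s$ largest entries. Since $\Phi v=-\Phi v'$, we have $\sqrt{\alpha/2}\,\|v\|\le\Lambda^8\|v'\|$. So $\|v'\|\ge(2\Lambda\beta)^{-C}\|x_F\|$. Each of the $s+1$ largest entries of $x_F$ has modulus at least $\|v'\|/\sqrt n$.

It remains to compare $x_F$ with $x$. Apply Lemmas~\ref{lem:small} and~\ref{lem:route} to one maximal minor of each $W_c$, with $\epsilon=\delta/(4n)$. With probability at least $1-\delta/4$, all these minors have modulus at least $(\delta/(n\Lambda\beta))^C$. Because $\|W_c\|\le\Lambda$, a bound of the same form holds for every $\sigma_{\min}(W_c)$. Finally,
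\[
 \|x_F\|\ge\Lambda^{-1}\min_c\sigma_{\min}(W_c)\,\|z\|\ge\Lambda^{-2}\min_c\sigma_{\min}(W_c)\,\|x\|.
\]
The failure probabilities for the two intervals sum to at most $\delta$.
\end{proof}

\section{Conditioning of the Leading Submatrices}

We need one more deterministic fact. It is a crude version of Rump's bound on cycle products, and we include a short proof.

\begin{lemma}[Cf.\ Rump~\cite{Rump}]\label{lem:cycle}
Let $G\in\mathbb C^{N\times N}$ satisfy $|\det G[I,I]|\le\Gamma^{|I|}$ for all $I$. Then, for every sequence of indices $i_1,\dots,i_t$,
\[
 \bigl|G[i_1,i_2]\,G[i_2,i_3]\cdots G[i_t,i_1]\bigr|\le(2N^4\Gamma)^t.
\]
\end{lemma}
\begin{proof}
A closed walk splits into simple cycles, with loops counted as cycles. So it suffices to treat those. For a simple cycle of length $c$, let $\mu$ be the geometric mean of the moduli of its entries. Choose a cycle that maximizes $\mu/c^4$. It is enough to show that $\mu\le2\Gamma$ for this cycle, and we may assume $\mu>0$.

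Number its vertices modulo $c$. A diagonal similarity preserves cycle products and principal minors, so we may assume that $|G[i,i+1]|=\mu$ for all $i$. For $1\le u<c$, the entry $G[i,i+1+u]$ and an arc of the chosen cycle form a simple cycle of length $l=c-u$. By maximality,
\[
 |G[i,i+1+u]|\le\mu\,(l/c)^{4l}.
\]
The last factor is at most $16^{-l}$ if $l\le c/2$, and it is at most $e^{-2u}$ otherwise. These factors sum to less than $1/2$. After a cyclic shift of the columns, Gershgorin's theorem shows that the principal minor on the cycle has modulus at least $(\mu/2)^c$. Hence, $\mu\le2\Gamma$.
\end{proof}

\begin{theorem}[Cf.\ {\cite[Thm.~3]{LLD}}]\label{thm:main}
Let $A\in\mathbb C^{n\times n}$ be nonsingular with condition number $\kappa$. Let $U$ and $V$ be independent, $(\Lambda,\beta)$-regular, semi-Parker RBTs of depth $\lceil\log_2n\rceil+1$, and let $\Ah=U^TAV$. Put
\[
 \theta=\log\frac n\delta,\qquad\omega=\log(2\Lambda\beta\theta),\qquad q=\frac{\omega}{\log(2+\theta/\omega^2)}.
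\]
Then $\Ah$ is strongly nonsingular with probability~$1$. Moreover, with probability at least $1-\delta$,
\[
 \max_{1\le k\le n}\|\Ah_k^{-1}\|\le\Bigl(\frac{n\kappa\Lambda\beta}{\delta}\Bigr)^{Cq}\|A^{-1}\|.
\]
In particular, if $\Lambda\beta\le(2\log n)^b$, then~\eqref{eq:intro} holds with an exponent that depends only on $b$.
\end{theorem}
\begin{proof}
Scale $A$ so that $\|A\|=1$. Let $P=n\kappa\Lambda\beta/\delta$ and $g=2+\theta/\omega^2$. Note that $1\le\omega\le2\log P$ and $\log g\le2\omega$, so $q\ge1/2$.

\emph{Reduction to small end intervals.}
Let $T$ be an end interval. By Binet--Cauchy,
\begin{equation}\label{eq:f}
 f=\det\Ah[T,T]=\sum_{I,J}\det U[I,T]\,\det A[I,J]\,\det V[J,T].
\end{equation}
Different pairs $(I,J)$ contribute different monomials, and some $\det A[I,J]$ is nonzero. By Lemmas~\ref{lem:route} and~\ref{lem:small}, $f\ne0$ almost surely. This recovers strong nonsingularity.

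Apply Lemmas~\ref{lem:rank} and~\ref{lem:spread} to each of $U$, $V$, $U^{-T}$, and $V^{-T}$, with $\delta/16$ in place of $\delta$. All eight conclusions hold on an event $\Omega$ of probability at least $1-\delta/2$. For each end interval $T$ with $|T|\le n/2$, we will prove that
\begin{equation}\label{eq:goal}
 \|\Ah[T,T]^{-1}\|\le P^{Cq}
\end{equation}
holds on $\Omega$, outside an event of probability at most $\delta/(2n)$.

This covers $k\le n/2$. For $n/2<k<n$, apply the same argument to the transpose of $Z=\Ah^{-1}$, which is $(U^{-T})^TA^{-T}V^{-T}$, with $T=\{k,\dots,n-1\}$. It gives $\|Z_{22}^{-1}\|\le P^{Cq}$ for the trailing block of $Z$. The bound on $\Ah_k^{-1}$ follows from $\Ah_k^{-1}=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$ and $\|Z\|\le\Lambda^2\kappa$. The last inequality also covers $k=n$. So~\eqref{eq:goal} and a union bound give the main estimate.

Fix $T$, and let $T'$ be its complement. From now on, $k=|T|\le n/2$ and $k'=n-k$. Define
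\[
 X=U[:,T],\qquad Y=V[:,T],\qquad X'=U^{-T}[:,T'],\qquad Y'=V^{-T}[:,T'].
\]
Their singular values lie in $[\Lambda^{-1},\Lambda]$, and $X'^TX=Y'^TY=0$. Let $\Sigma$ be the Schur complement of $\Ah[T,T]$ in $\Ah$, and put
\begin{equation}\label{eq:HS}
 H=Y\Ah[T,T]^{-1}X^T,\qquad S=A-AHA=X'\Sigma Y'^T.
\end{equation}
The last equality holds because $U^TSV$ equals $\Sigma$ on $T'\times T'$ and vanishes elsewhere. Since $\Sigma^{-1}=\Ah^{-1}[T',T']$, both middle factors $\Ah[T,T]^{-1}$ and $\Sigma$ have all their singular values at least $1/(\Lambda^2\kappa)$. It suffices to bound $h_*=\max_{i,j}|H[i,j]|$, because $\|\Ah[T,T]^{-1}\|\le\Lambda^2nh_*$.

\emph{An upper bound on cycle products.}
Let
\[
 G=\begin{bmatrix}AH&-S\\H&HA\end{bmatrix}.
\]
For diagonal matrices $E$ and $E'$,
\[
 X^T(I_n+E)A(I_n+E')Y=\Ah[T,T]+\begin{bmatrix}X^T&X^T(I_n+E)A\end{bmatrix}\begin{bmatrix}EAY\\E'Y\end{bmatrix}.
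\]
By the matrix determinant lemma, its determinant divided by $f$ is
\[
 \det\begin{bmatrix}I_n+EAH&EAH(I_n+E)A\\E'H&I_n+E'H(I_n+E)A\end{bmatrix}=\det\bigl(I_{2n}+\diag(E,E')\,G\bigr).
\]
To see this equality, subtract the first block column, multiplied on the right by $EA$, from the second.

Let $r_1,\dots,r_{2n}$ be the weights in the factors $D_0$ of $U$ and $V$, indexed like the rows of $G$. The matrices $I_n+E$ and $I_n+E'$ just rescale these weights, and $f$ is multi-affine in them by~\eqref{eq:f}. Comparing coefficients gives
\[
 \det G[I,I]=\Bigl(\prod_{i\in I}r_i\Bigr)\frac{\partial_If}{f},
\]
where $\partial_I$ differentiates once in each $r_i$ with $i\in I$.

Condition on all weights other than these $|I|$. Then $\partial_If$ is the coefficient of $\prod_{i\in I}r_i$ in $f$. If it vanishes, so does the minor. Otherwise, apply Lemma~\ref{lem:small} with $\epsilon=\epsilon_0^{|I|}$, where $\epsilon_0=\delta/(8n^2)$. Summed over all nonempty $I$, the failure probabilities are at most $(1+\epsilon_0)^{2n}-1\le\delta/(2n)$. Outside this event, Lemma~\ref{lem:cycle} applies with $\Gamma=4\Lambda\beta/\epsilon_0^2$. Thus,
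\begin{equation}\label{eq:cycles}
 \text{the entries of $G$ along a closed walk of $t$ steps have a product of modulus at most $P^{Ct}$.}
\end{equation}
The rest of the proof of~\eqref{eq:goal} is deterministic and uses only~\eqref{eq:cycles} and $\Omega$.

\emph{Numerical ranks.}
Let $\eta=1/(2g)$. For a threshold $\tau$, let $\rk$ count the singular values that are at least $\tau$. On $\Omega$, there are $s=ne^{-C\omega}$ and $\tau=P^{-C}$ with the following properties. In the first two, $W$ is any of $X,Y,X',Y'$, and $a$ is the smaller dimension of $W[I,:]$.
\begin{enumerate}
\item[(a)] $\rk W[I,:]\ge\frac34a$ for every $I$.
\item[(b)] $\rk W[I,:]\ge(1-\eta)a$ whenever $a\ge s/2$.
\item[(c)] Every $x$ in the range of $X$ or of $Y$ has at least $s$ entries of modulus at least $\tau\|x\|$.
\end{enumerate}
Property (c) is Lemma~\ref{lem:spread}, which fixes $s$. Property (a) is Lemma~\ref{lem:rank} with parameter $1/4$. For (b), we have $\log(2\Lambda n/a)\le C\omega$, so the exponent in Lemma~\ref{lem:rank} has magnitude at most $Cg\omega\log(2g)$. If $g\le4$, this is at most $C\omega$. Otherwise, $g\le2\theta/\omega^2$ and $\log(2g)\le3\omega$, so it is at most $C\theta$. In both cases it is at most $C\log P$.

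\emph{Short paths.}
Call the first $n$ indices of $G$ \emph{left} vertices and the other $n$ \emph{right} vertices. Let $\gamma=\tau^2/(4n\kappa\Lambda^4)$. Draw an edge from left $j$ to right $i$ if $|H[i,j]|\ge\gamma$. Draw an edge from right $j$ to left $i$ if $|S[i,j]|\ge\gamma$. We claim that there is an integer $\rho\le Cq$ such that
\begin{equation}\label{eq:paths}
 \parbox{0.85\textwidth}{for any set $I$ of at least $s$ right vertices and any set $J$ of at least $s$ left vertices, some path of at most $4\rho+1$ edges leads from $I$ to $J$.}
\end{equation}

We use two estimates. The first is Sylvester's rank inequality with a threshold. Suppose that $\rk X[J,:]+\rk Y[I,:]>k$. There is a subspace of dimension $\rk X[J,:]$ on which $X[J,:]^T$ is bounded below by $\tau$. Its image under $\Ah[T,T]^{-1}X[J,:]^T$ has the same dimension. So this image has a nonzero vector in common with a subspace of $\mathbb C^k$ of dimension $\rk Y[I,:]$ on which $Y[I,:]$ is bounded below by $\tau$. Hence, $\|H[I,J]\|\ge\tau^2/(\Lambda^2\kappa)>n\gamma$. The same reasoning applies to $S$. For left sets $J$ and right sets $I$, this proves
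\begin{align}
 \rk X[J,:]+\rk Y[I,:]>k&\quad\Longrightarrow\quad\text{some edge leads from $J$ to $I$},\label{eq:sylH}\\
 \rk X'[J,:]+\rk Y'[I,:]>k'&\quad\Longrightarrow\quad\text{some edge leads from $I$ to $J$}.\label{eq:sylS}
\end{align}

For the second estimate, let $I$ be a set of right vertices. Let $J$ be the set of all out-neighbors of $I$, and let $N$ be the set of all out-neighbors of $J$. Then
\begin{equation}\label{eq:count}
 |J|\ge\rk Y'[I,:]\qquad\text{and}\qquad|N|\ge\rk X[J,:]+\rk Y'[N,:].
\end{equation}
Indeed, take a space of dimension $\rk X[J,:]$ consisting of vectors $v$ that are supported on $J$ and satisfy $\|X^Tv\|\ge\tau\|v\|$. For $y=Hv$, equation~\eqref{eq:HS} gives $\|y\|\ge\tau\|v\|/(\Lambda^3\kappa)$. By the definition of $N$,
\[
 \|y_{N^c}\|\le n\gamma\|v\|\le\frac{\tau}{4\Lambda}\|y\|.
\]
So $\|y_N\|\ge\frac34\|y\|$, and the vectors $y_N$ form a subspace of $\mathbb C^N$ of dimension $\rk X[J,:]$. Since $Y'^Ty=0$, they satisfy
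\[
 \|Y'[N,:]^Ty_N\|\le\Lambda\|y_{N^c}\|\le\tfrac13\tau\|y_N\|.
\]
This proves the second inequality in~\eqref{eq:count}. The first is the same dimension count for $S$, without the last step.

Now suppose that $s\le|I|\le k'$. We show that either $|N|>k'$ or $|N|\ge g|I|$. By (a) and~\eqref{eq:count}, $|J|\ge\frac34|I|$. No edge leads from $J$ to $N^c$, so (a) and~\eqref{eq:sylH} show that $J$ and $N^c$ cannot both have $k$ or more elements. Thus, if $|N|\le k'$, then $|J|<k$. In that case, (a) gives $\rk X[J,:]\ge\frac34|J|\ge|I|/2$, so $|N|\ge s/2$ by~\eqref{eq:count}. Property (b) now applies to $Y'[N,:]$, and~\eqref{eq:count} gives
\[
 |N|\ge\tfrac12|I|+(1-\eta)|N|.
\]
That is, $|N|\ge g|I|$.

Let $\rho=\lceil\log(n/s)/\log g\rceil\le Cq$. By iterating, more than $k'$ right vertices can be reached in at most $2\rho$ steps from any set of at least $s$ right vertices. Transposing~\eqref{eq:HS} reverses the edges and exchanges $(X,X')$ with $(Y,Y')$. So the same argument shows that more than $k'$ left vertices can reach any given set of at least $s$ left vertices in at most $2\rho$ steps. By (a) and~\eqref{eq:sylS}, an edge leads from the first of these large sets to the second. This proves~\eqref{eq:paths}.

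\emph{Closing a cycle.}
The columns of $H$ lie in the range of $Y$, and its transposed rows lie in the range of $X$. Apply (c) to a column that contains an entry of modulus $h_*$. It gives a set $I_0$ of at least $s$ rows of $H$, each of norm at least $\tau h_*$. For each $i\in I_0$, apply (c) to row $i$. It gives a set $J_i$ of at least $s$ columns $j$ with $|H[i,j]|\ge\tau^2h_*$.

By~\eqref{eq:paths}, a short path leads from some vertex $\phi(i)\in I_0$ to some $j\in J_i$. Append the step from $j$ to $i$. The result is a walk from $\phi(i)$ to $i$ with at most $4\rho+2$ steps. Its entries in $G$ have a product of modulus at least $\gamma^{4\rho+1}\tau^2h_*$. The map $\phi\colon I_0\to I_0$ has a periodic orbit, say of length $t$, and the corresponding $t$ walks join into a closed walk. By~\eqref{eq:cycles},
\[
 \bigl(\gamma^{4\rho+1}\tau^2h_*\bigr)^t\le P^{C(4\rho+2)t}.
\]
Since $\gamma,\tau\ge P^{-C}$, we get $h_*\le P^{Cq}$. This proves~\eqref{eq:goal}.

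Finally, suppose that $\Lambda\beta\le(2\log n)^b$. Then $\omega\le(b+1)\log(2\theta)$. The exponent $q$ increases with $\omega$. At this upper bound, it is a continuous function of $\theta\ge\log4$ that tends to $b+1$ at infinity. So $q$ is bounded in terms of $b$ alone. The factor $\Lambda\beta$ is absorbed by a power of $n$.
\end{proof}

The depth cannot be reduced in any essential way. If the layer $B_0$ is omitted, then $U$ and $V$ preserve the parity of indices. For even $n$, the permutation matrix that exchanges $2i$ and $2i+1$ for every $i$ then gives $\Ah_1=0$. This is the $4\times4$ example from~\cite{LLD} at a general size.

\section{Accuracy of the Computed Solution}

The growth factor is the largest modulus of an entry in any Schur complement formed by GENP, divided by the largest modulus of an entry of $\Ah$. For rounding errors, we use the standard floating-point model with unit roundoff $\mathbf u$ and no underflow or overflow~\cite{Higham}. The transforms are applied one factor at a time.

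\begin{corollary}\label{cor:float}
Let $A$ be nonsingular. Let $U$ and $V$ be independent semi-Parker RBTs of depth $d=\lceil\log_2n\rceil+1$, with independent weights that are either uniform on the unit circle or equal to $\exp(u/d)$ with $u$ uniform on $[-1,1]$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item The growth factor and the moduli of the multipliers of GENP on $\Ah$ are at most $(n\kappa/\delta)^C$.
\item If $\mathbf u\le(n\kappa/\delta)^{-C}$, the RBT solver meets no zero pivot. For every right-hand side $b$, its output $\tilde x$ satisfies $\|\tilde x-A^{-1}b\|\le(n\kappa/\delta)^C\,\mathbf u\,\|A^{-1}b\|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Normalize $\|A\|=1$. Both kinds of weights satisfy the last hypothesis of Theorem~\ref{thm:main} with an absolute exponent. So, with probability at least $1-\delta$, a number $Q=(n\kappa/\delta)^C$ bounds $n$, $\|\Ah\|$, and every $\|\Ah_k^{-1}\|$. Partition $\Ah$ after row and column $k$. The Schur complement is $\Ah_{22}-\Ah_{21}\Ah_k^{-1}\Ah_{12}$, and the multipliers of step $k$ form the last column of $\Ah_{21}\Ah_k^{-1}$. The largest entry of $\Ah$ has modulus at least $\|\Ah\|/n$. This proves the first statement.

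Every matrix within distance $1/(2Q)$ of $\Ah$ has leading submatrices whose inverses have norm at most $2Q$. So its Schur complements and multipliers are also bounded by $Q^C$. Forming $\Ah$ in floating point causes an error of norm at most $Q^C\mathbf u$. Suppose that the first $k$ computed elimination steps are exact for a matrix within distance $1/(2Q)$ of $\Ah$. Then the next pivot is nonzero, and the rounding errors of the next step amount to a further perturbation of the trailing block, of norm at most $Q^C\mathbf u$.

By induction, if $\mathbf u$ is below a sufficiently large negative power of $Q$, the computed factors are exact for a matrix within $(n+1)Q^C\mathbf u$ of $\Ah$. Their norms are at most $Q^C$. The two triangular solves~\cite[Ch.~8]{Higham} and the two vector transforms add relative backward errors of at most $Q^C\mathbf u$. Since $\kappa(\Ah)\le Q^2$ and $\kappa(V)\le e^2$, the second statement follows.
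\end{proof}

\section{Conclusions}

We have turned the almost-sure nonsingularity theorem of~\cite{LLD} into a bound on every leading submatrix, at every matrix size and without changing the butterfly structure. When the weights keep the transforms well conditioned, as in Corollary~\ref{cor:float}, one RBT on each side gives polynomial growth and a provable finite-precision solver. The proof uses both transforms, since one spreads the rows of the matrix $H$ and the other spreads its columns.

Three questions remain. First, the weights $\exp(u/20)$ are regular only with a $\Lambda$ that grows like a small power of $n$ at full depth. For these weights and $\delta\ge e^{-n}$, Theorem~\ref{thm:main} gives $(n\kappa/\delta)^{O(\log n)}$, and we have not proved a polynomial bound. Second, our growth bound depends on $\kappa$, unlike the bounds for Haar multipliers. This dependence enters through the edge threshold $\gamma$, and we do not know whether it is necessary. Finally, we have not optimized the exponent. The value that the proof yields is far too large to predict errors in double precision, so a sharp exponent would be of practical interest.

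\end{document}
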